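\documentclass{IEEEtran}

\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsfonts,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}

\begin{document}

\title{Continuously Differentiable Sigma-Point Kalman Filters Need Quadratically Many Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear square-root Kalman filter can be differentiated at singular covariances because its outputs see a factor $M\in\R^{n\times m}$ only through $MM^\top$.
We determine how far this principle extends to unscented, cubature and other sigma-point filters.
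With a fixed set of unit sigma points it fails for every way of reducing $M$ to a square factor: some polynomial observation model has a non-differentiable likelihood.
When the nodes and weights may depend on $M$ arbitrarily, subject to a mild stability condition, the least number of points compatible with continuous gradients is $\Theta(\min\{m,n^2\})$.
In particular, a rule that sees only the covariance needs more than $n^2/8$ points, against the usual $2n+1$.
The obstruction is topological.
We match it with an explicit rule that has at most $4n^2+1$ points, non-negative weights and locally Lipschitz gradients at every rank.
Finally, a finite rule that sees only the covariance can be infinitely differentiable if and only if $n\le2$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Our setting is the state-space model
\begin{subequations}
\label{eq:ssm}
\begin{align}
 \mathbf{x}_{t+1}&=a_\theta(\mathbf{x}_t)+\mathbf{u}_t, \quad \mathbf{u}_t\sim\mathcal{N}(0,U_t),\\
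 \mathbf{y}_t&=b_\theta(\mathbf{x}_t)+\mathbf{v}_t, \quad \mathbf{v}_t\sim\mathcal{N}(0,V_t),
\end{align}
\end{subequations}
where $\mathbf{x}_t\in\R^n$, the maps $a_\theta$ and $b_\theta$ are smooth, the covariances may be singular, and everything depends smoothly on a parameter $\theta$.
A square-root filter repeatedly replaces a wide factor $M\in\R^{n\times m}$ by a square one, $L=\mathcal{T}(M)$, with $LL^\top=MM^\top$.
The map $\mathcal{T}$ is badly behaved where $M$ loses rank.
For linear models, Corenflos~\cite{corenflos} observed that the likelihood is nevertheless a smooth function of the Gramian $MM^\top$.
Such a function is differentiated exactly by any surrogate tangent $dL$ with
\begin{equation}
 dL\,L^\top+L\,dL^\top=dM\,M^\top+M\,dM^\top,
 \label{eq:gramian}
\end{equation}
and \cite{corenflos} constructs one at every rank.

For nonlinear models, the unscented~\cite{julier}, cubature~\cite{arasaratnam} and Gauss--Hermite~\cite{ito} filters approximate Gaussian expectations by
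\begin{equation}
 \int f\,d\mathcal{N}(0,MM^\top)\approx\sum_{i=1}^N w_i\,f\bigl(\mathcal{T}(M)\xi_i\bigr),
 \label{eq:classical}
\end{equation}
with fixed unit points $\xi_i$ and weights $w_i$.
Their square-root forms~\cite{merwe,yaghoobi} use the same operator $\mathcal{T}$, and their likelihoods are differentiated for parameter learning~\cite{kokkala,yaghoobi}.
The sum in \eqref{eq:classical} is known to depend on the choice of square root~\cite[see, e.g.,][]{jiang}, so the argument of \cite{corenflos} does not apply as it stands.
The integral being approximated is, however, smooth in $MM^\top$ for every polynomial $f$.
One may therefore hope that a better factor, a better tangent, or better points would carry the result over at little cost.
We show that only the last of these works, and that it costs a factor of order $n$.

Classical lower bounds for cubature~\cite{moller} count the nodes needed for polynomial exactness at one covariance.
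Here only the first two moments are prescribed, for which $n+1$ nodes suffice, and the cost comes entirely from regularity in $M$.
A related question arises for monotone difference schemes.
No fixed finite set of directions decomposes all covariances with non-negative weights~\cite{motzkin}, and Krylov~\cite{krylov} studies the regularity of the weights when the matrices stay in a polyhedron.
Our nodes are free to move, merge and appear, and we know of no earlier superlinear bound in that setting.
The use of cohomology to bound the size of numerical algorithms goes back to Smale~\cite{smale}.

We prove: (i) that no choice of $\mathcal{T}$, $\xi_i$ and $w_i$ makes \eqref{eq:classical} differentiable for all polynomials (Section~\ref{sec:square}); (ii) that a general rule with continuous gradients needs $\Omega(\min\{m,n^2\})$ points, which is the main result (Section~\ref{sec:lower}); (iii) that this order is attained, by a rule for which the tangents \eqref{eq:gramian} are again exact (Section~\ref{sec:upper}); and (iv) that for $n\ge3$ no finite rule retains the $C^\infty$ factorization through the Gramian of \cite[Lemma~1]{corenflos} (Section~\ref{sec:smooth}).

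\section{Sigma-Point Filtering}
\label{sec:rules}

Throughout, $m\ge n\ge2$.
We write $\#\mu$ for the number of atoms of a measure $\mu$, and $A_*\mu$ for its image under a matrix $A$.
We often use that a finitely supported measure is determined by its moments.

\begin{definition}[Sigma-point rule]
\label{def:rule}
An $N$-point rule on $\R^{n\times m}$ assigns to each $M$ a signed measure $\mu_M=\sum_iw_i\delta_{x_i}$ on $\R^n$ with at most $N$ atoms, mass one, mean zero and covariance $MM^\top$.
On each bounded set of matrices $M$ we require, for some constant $C$,
\begin{equation}
\begin{gathered}
 |x_i|\le C,\qquad \sum_i|w_i|\le C,\\
 \sum_i|w_i|\,x_ix_i^\top\preceq C\,MM^\top.
\end{gathered}
\label{eq:stable}
\end{equation}
The rule is of class $C^r$ if $F_f(M)=\int f\,d\mu_M$ is of class $C^r$ on $\R^{n\times m}$ for every polynomial $f$.
It is \emph{Gramian} if $\mu_M$ depends only on $MM^\top$.
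\end{definition}

The last two bounds in \eqref{eq:stable} are automatic for non-negative weights.
All three hold for \eqref{eq:classical}, including unscented rules with a negative central weight.
The third places the nodes in $\col(M)$, the support of the Gaussian, so that $\mu_0=\delta_0$.
Signed weights need some such condition.
Without it, one could subtract the cubature rule for $I$ from that for $MM^\top+I$ and add $\delta_0$, obtaining a smooth formula with $4n+1$ nodes that evaluates $f$ at impossible states.

\noindent\textbf{Predict step.}
Take $a_\theta$ to be the identity and an initial factor $S_0$.
After $t$ predictions without observations, the covariance is the Gramian of
\begin{equation}
 M=\begin{bmatrix}S_0&U_0^{1/2}&\cdots&U_{t-1}^{1/2}\end{bmatrix}\in\R^{n\times(t+1)n}.
 \label{eq:history}
\end{equation}
Whatever a deterministic filter stores along the way, its sigma points are a function of this matrix.
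Definition~\ref{def:rule} thus allows pivoting, recycled points and other uses of the past.

\noindent\textbf{Update step.}
Take the prior $\mathcal{N}(0,MM^\top)$ and a scalar observation $y=f(\mathbf{x})+v$, with enough noise that the computed innovation variance $s$ is positive near the matrix of interest.
The log-likelihood is
\begin{equation*}
 -\tfrac12\ln(2\pi s)-\frac{(y-F_f(M))^2}{2s}.
\end{equation*}
Its coefficients of $y^2$ and $y$ are $-1/(2s)$ and $F_f(M)/s$.
If it is differentiable, or $C^r$, in $M$ for three values of $y$, then so is $F_f$.
Each negative result about $F_f$ below is therefore also one about a filter likelihood.

\section{No Square Factor Is Differentiable Enough}
\label{sec:square}

Two examples show what goes wrong.
Let $n=2$ and use the cubature nodes $\pm\sqrt2\,Le_j$ with weights $1/4$.
If $M$ has rows $(\theta_1,\theta_2,0)$ and $(1,0,0)$, $L$ is the Cholesky factor, and $f(x)=x_2^4$, then
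\begin{equation*}
 F_f=2\,(\theta_1^4+\theta_2^4)/(\theta_1^2+\theta_2^2)^2,
\end{equation*}
which has no limit at $\theta=0$.
The symmetric root restores continuity but leaves a kink.
With $u=(\cos\frac\pi8,\sin\frac\pi8)^\top$, $z=(-\sin\frac\pi8,\cos\frac\pi8)^\top$, $M=[u\;\;\theta z\;\;0]$ and $f(x)=(z^\top x)(u^\top x)^3$, it gives $F_f=-|\theta|/2$.
Every other choice fails too.

\begin{proposition}[Fixed unit points]
\label{prop:square}
Let $m>n\ge2$, and let $\nu=\sum_{i=1}^Nw_i\delta_{\xi_i}$ have distinct nodes, non-zero weights, mass one, mean zero and covariance $I_n$.
Let $\mathcal{T}:\R^{n\times m}\to\R^{n\times n}$ be any map with $\mathcal{T}(M)\mathcal{T}(M)^\top=MM^\top$, and set $\mu_M=\mathcal{T}(M)_*\nu$.
Then, for some polynomial $f$, the function $F_f$ fails to be differentiable at some point.
\end{proposition}

\begin{proof}
Suppose that every $F_f$ is differentiable everywhere.
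We first find a singular matrix at which the nodes stay distinct.

The group $\Gamma=\{R\in O(n):R_*\nu=\nu\}$ is finite, because the $\xi_i$ span $\R^n$.
For symmetric $S\succ0$, the matrix $S^{-1}\mathcal{T}([S\;\,0])$ is orthogonal, and the image of $\nu$ under it has moments continuous in $S$.
Taking moments embeds the compact space $O(n)/\Gamma$, so the class of this matrix in $O(n)/\Gamma$ is continuous in $S$.
The positive definite cone is convex, so we can lift through the covering $O(n)\to O(n)/\Gamma$.
This gives a continuous $R(S)\in O(n)$ with $\mu_{[S\;0]}=(SR(S))_*\nu$.

For a unit vector $z$ put $S_{z,t}=I-(1-t)zz^\top$.
For $t>0$, the map $z\mapsto R(S_{z,t})^\top z$ is a continuous odd self-map of the sphere.
By Borsuk's theorem it has odd degree~\cite[Proposition~2B.6]{hatcher}, so it is onto.
Fix a unit vector $u$ parallel to none of the differences $\xi_i-\xi_l$, $i\ne l$, and choose $z_t$ with $R(S_{z_t,t})^\top z_t=u$.
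Along a sequence $t\to0$ we have $z_t\to z$ and $R(S_{z_t,t})\to R$.
At $M_0=[S_{z,0}\;\,0]$, continuity of the moments gives
\begin{equation*}
 \mu_{M_0}=\sum_iw_i\delta_{a_i},\qquad a_i=R(I-uu^\top)\xi_i,
\end{equation*}
and the $a_i$ are distinct by the choice of $u$.

Choose polynomials $g_i$ with $g_i(a_l)=\delta_{il}$, and let $f_i(x)=(z^\top x)g_i(x)$, so that $F_{f_i}(M_0)=0$.
Define a linear map $\lambda:\ker M_0\to\R^N$ by $\lambda_i(v)=DF_{f_i}(M_0)[zv^\top]$.
For a unit vector $v\in\ker M_0$, the Gramian of $M_0+tzv^\top$ is $S_{z,t}^2$.
Hence $\mathcal{T}(M_0+tzv^\top)=S_{z,t}R'_t$ with $R'_t$ orthogonal, and $R'_t\to R'$ along a sequence $t\downarrow0$.
Then $(S_{z,0}R')_*\nu=\mu_{M_0}$.
This measure has $N$ atoms, so some permutation $\pi$ satisfies $S_{z,0}R'\xi_{\pi(i)}=a_i$ and $w_{\pi(i)}=w_i$.
Since $z^\top S_{z,t}=tz^\top$, the difference quotients give
\begin{equation*}
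 \lambda_i(v)=w_i\,z^\top R'\xi_{\pi(i)}.
\end{equation*}
In particular $\lambda(v)\ne0$.
Moreover, $\pi$ determines the matrix $S_{z,0}R'$, whose kernel is spanned by the unit vector $R'^\top z$.
So $\pi$ determines $\lambda(v)$ up to sign, and $\lambda$ takes finitely many values on the unit sphere of $\ker M_0$.
That sphere is connected, as $\dim\ker M_0=m-n+1\ge2$.
Thus $\lambda$ is constant and non-zero on it, contradicting $\lambda(-v)=-\lambda(v)$.
\end{proof}

No tangent for $\mathcal{T}$ can therefore make \eqref{eq:classical} exactly differentiable in general, since the derivative to be computed need not exist.

\section{A Quadratic Lower Bound}
\label{sec:lower}

We now fix an arbitrary $N$-point rule of class $C^1$, and add variance to the state one plane at a time, each at a much smaller scale than the last.
In suitable directions, a single node cannot move into the new plane at first order, so the new variance must be carried by nodes that split or appear.
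Topology then provides a sequence of planes for which many nodes must do so at every stage.

\subsection{Counting Nodes in a Plane}

The first lemma is Prony's annihilating polynomial argument in a limiting form.

\begin{lemma}[Vanishing harmonics]
\label{lem:plane}
Let $J\ge0$.
Along a sequence $t\to0$, let $w_1^t,\dots,w_N^t$ be bounded real numbers, and let $u_i^t\in\CC$ converge to $u_i\in\CC\cup\{\infty\}$.
Suppose that $\sum_iw_i^t|u_i^t|^2=2$ and that
\begin{equation*}
 \sum_iw_i^t|u_i^t|^2(u_i^t)^j\to0,\qquad 1\le j\le J.
\end{equation*}
Then $u_i\ne0$ for at least $J+1$ indices $i$.
\end{lemma}

\begin{proof}
Otherwise $p_t(u)=\prod_{i:\,u_i\ne0}(1-u/u_i^t)$ has degree at most $J$, bounded coefficients and constant term one.
Hence $\sum_iw_i^t|u_i^t|^2p_t(u_i^t)\to2$.
But the terms with $u_i\ne0$ vanish, and the others tend to zero.
\end{proof}

\subsection{Idle Directions Force New Nodes}

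Let $\Pi$ be an orthogonal projector of rank two with $\Pi M=0$.
We call $v\in\ker M$ \emph{idle} if
\begin{equation}
 DF_{(b^\top x)g(x)}(M)[av^\top]=0
 \label{eq:idle}
\end{equation}
for all $a,b\in\col(\Pi)$ and all polynomials $g$.
The idle vectors form a subspace $W(M,\Pi)\subseteq\R^m$.
For a Gramian rule it is all of $\ker M$, since the Gramian of $M+tav^\top$ is even in $t$.
For a general rule it is still large.

\begin{lemma}[Idle directions]
\label{lem:idle}
We have $\dim W(M,\Pi)\ge m-\rank M-4N$.
\end{lemma}

\begin{proof}
Fix $a,b$ in an orthonormal basis of $\col(\Pi)$, and let $v\in\ker M$.
The function $b^\top x$ vanishes at the nodes of $\mu_M$.
The left side of \eqref{eq:idle} is therefore the limit of $\int g\,d\lambda_t$ as $t\downarrow0$, where
\begin{equation*}
 \lambda_t=t^{-1}(b^\top x)\,\mu_{M+tav^\top}.
\end{equation*}
The measure $\lambda_t$ has at most $N$ atoms, which lie in a fixed ball.
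By \eqref{eq:stable} and Cauchy--Schwarz, its total variation is at most $C|v|$.
Passing to a subsequence shows that the left side of \eqref{eq:idle} equals $\int g\,d\Lambda_v$ for a measure $\Lambda_v$ with at most $N$ atoms.
This measure is unique, and hence linear in $v$.

The measures $\Lambda_v$ form a finite-dimensional space.
A generic member charges every point charged by any member, so this space has dimension at most $N$.
Each of the four pairs $(a,b)$ thus imposes at most $N$ linear conditions on $v$.
\end{proof}

We describe an oriented plane by a vector $q=a+\mathrm{i}b\in\CC^n$ with $a,b$ orthonormal, defined up to a phase.
Its projector is $\Pi=aa^\top+bb^\top$, and its complex coordinate is $\zeta(x)=q^\top x$.

\begin{lemma}[Splitting]
\label{lem:split}
Along a sequence $t\downarrow0$, let $M_t\to M_*$, and let $q_t$ be planes with projectors $\Pi_t$ and coordinates $\zeta_t$, such that $\Pi_tM_t=0$.
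Let $E_t\in\R^{n\times m}$ have its rows in $W(M_t,\Pi_t)$ and satisfy $E_tE_t^\top=\Pi_t$.
Put $\mu^t=\mu_{M_t+tE_t}$, and suppose that
\begin{equation*}
 \int|\zeta_t|^2\zeta_t^{\,j}\,d\mu^t=0,\qquad1\le j\le J.
\end{equation*}
Then $\#\mu^t\ge\#\mu_{M_*}+(J+1)/2$ for some $t$.
\end{lemma}

\begin{proof}
Pass to a subsequence on which $\mu^t=\sum_{i=1}^{N'}w_i^t\delta_{x_i^t}$ has exactly $N'$ atoms, $w_i^t\to w_i$, $x_i^t\to x_i$, and
\begin{equation*}
 u_i^t=\zeta_t(x_i^t)/t\to u_i\in\CC\cup\{\infty\}.
\end{equation*}
Continuity of the moments gives $\mu_{M_*}=\sum_iw_i\delta_{x_i}$.
Call $i$ \emph{isolated} if $w_i\ne0$ and $x_l\ne x_i$ for all $l\ne i$, and let $s$ be the number of other indices.
Each atom of $\mu_{M_*}$ comes either from one isolated index or from at least two non-isolated ones.
Hence
\begin{equation}
 \#\mu_{M_*}\le N'-s/2.
 \label{eq:count}
\end{equation}

Let $i$ be isolated.
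The polynomials
\begin{equation*}
 f_t(x)=\zeta_t(x)\prod_{l\ne i}\frac{|x-x_l^t|^2}{|x_i^t-x_l^t|^2}
\end{equation*}
have bounded degrees and coefficients.
As the rule is $C^1$, the derivatives $DF_{f_t}$ are equicontinuous near $M_*$.
We have $F_{f_t}(M_t)=0$, because $\zeta_t$ vanishes on $\col(M_t)$.
We also have $DF_{f_t}(M_t)[E_t]=0$ by \eqref{eq:idle}, because $E_t=a(E_t^\top a)^\top+b(E_t^\top b)^\top$ for $q_t=a+\mathrm{i}b$, and $E_t^\top a$ and $E_t^\top b$ are idle.
It follows that
\begin{equation*}
 t\,w_i^tu_i^t=F_{f_t}(M_t+tE_t)=o(t),
\end{equation*}
and so $u_i=0$.

The covariance of $\mu^t$ is $M_tM_t^\top+t^2\Pi_t$, which gives $\sum_iw_i^t|u_i^t|^2=2$.
By Lemma~\ref{lem:plane}, at least $J+1$ of the $u_i$ are non-zero.
Thus $s\ge J+1$, and \eqref{eq:count} finishes the proof.
\end{proof}

\subsection{Choosing All the Planes at Once}

Applying Lemma~\ref{lem:split} to one plane gives only a linear bound.
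To add the gains from different planes, we need its hypotheses to hold for all of them simultaneously.

We use \v{C}ech cohomology with real coefficients and two standard facts.
First, the Stiefel manifold of orthonormal pairs in $\R^w$ is $(w-3)$-connected~\cite[Section~4.2]{hatcher}.
Second, suppose that a continuous surjection of compact Hausdorff spaces has fibers whose reduced cohomology vanishes in all degrees below $d$.
Then it induces an injection on $H^d$.
This is the Vietoris--Begle theorem~\cite[Theorem~6.9.15]{spanier}, and it does not require the fibers to have constant dimension.

\begin{theorem}[Number of points]
\label{thm:lower}
Let $K$ be an integer with $1\le K\le n/2$ and $m\ge4K(n-K)$.
Every $N$-point rule of class $C^1$ on $\R^{n\times m}$ satisfies
\begin{equation*}
 N>\tfrac12K(n-K).
\end{equation*}
\end{theorem}

\begin{proof}
Suppose that $N\le K(n-K)/2$.

\paragraph{The space of planes}
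Let $X$ be the compact manifold of $K$-tuples of mutually orthogonal oriented planes $([q_1],\dots,[q_K])\in(\CC\mathrm{P}^{n-1})^K$, with projectors $\Pi_k$ and coordinates $\zeta_k$.
It is an iterated fiber bundle.
Given the first $k-1$ planes, $[q_k]$ ranges over the smooth quadric $q^\top q=0$ in a projective space of complex dimension $n-2k+1$.
This quadric has complex dimension $n-2k$ and degree two, and is a pair of points if $n=2k$.
Hence $X$ has real dimension $d=2K(n-K-1)$.
Let $h_k\in H^2(X)$ be the hyperplane class of the $k$th factor.
Integrating along the fibers with their complex orientations, from $k=K$ down to $k=1$, gives $\int_X\prod_kh_k^{n-2k}=2^K$.

A function that is multiplied by $e^{\mathrm{i}j\alpha}$ when $q_k$ is multiplied by $e^{\mathrm{i}\alpha}$ is a section of a complex line bundle $\mathcal{O}_k(j)$ with Euler class $jh_k$.
The bundle
\begin{equation*}
 \mathcal{V}=\bigoplus_{k=1}^K\bigoplus_{j=1}^{n-2k}\mathcal{O}_k(j)
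\end{equation*}
therefore has the non-zero Euler class $\prod_k(n-2k)!\,h_k^{n-2k}$ in $H^d(X)$.

\paragraph{Attaching idle perturbations}
Fix scales $t_1,\dots,t_K>0$, and set $Z_0=X$ and $M_0=0$.
Let $Z_k$ consist of a point of $Z_{k-1}$ together with a matrix $E_k$ that has its rows in $W(M_{k-1},\Pi_k)$ and satisfies $E_kE_k^\top=\Pi_k$.
On $Z_k$ define $M_k=M_{k-1}+t_kE_k$.
The columns of $M_{k-1}$ lie in the sum of the first $k-1$ planes, so $\Pi_kM_{k-1}=0$ and $\rank M_{k-1}\le2K-2$.

The space $Z_k$ is compact.
Indeed, idleness of the rows means that $M_{k-1}E_k^\top=0$ and that \eqref{eq:idle} holds with $a,b$ columns of $\Pi_k$ and $v$ a column of $E_k^\top$.
These conditions are closed because the rule is $C^1$.

Each fiber of $Z_k\to Z_{k-1}$ is the manifold of orthonormal pairs in $W(M_{k-1},\Pi_k)$.
By Lemma~\ref{lem:idle}, this subspace has dimension at least
\begin{equation*}
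 4K(n-K)-(2K-2)-2K(n-K)=d+2.
\end{equation*}
The fibers are thus non-empty and $(d-1)$-connected.
By the Vietoris--Begle theorem, $H^d(X)\to H^d(Z_K)$ is injective.
The pullback of $\mathcal{V}$ to $Z_K$ therefore has non-zero Euler class, and each of its continuous sections has a zero.

Let $Y_k(t_1,\dots,t_k)$ be the compact subset of $Z_k$ on which
\begin{equation}
 \int|\zeta_l|^2\zeta_l^{\,j}\,d\mu_{M_l}=0,\qquad l\le k,\quad1\le j\le n-2l.
 \label{eq:section}
\end{equation}
It does not depend on the later scales, and forgetting $E_k$ maps it into $Y_{k-1}(t_1,\dots,t_{k-1})$.
For $k=K$, the integrals in \eqref{eq:section} form a continuous section of the pullback of $\mathcal{V}$.
Hence $Y_K$ is non-empty for every choice of scales.

\paragraph{Removing the scales}
We show by downward induction on $k$ that, for all $t_1,\dots,t_k>0$, some point of $Y_k(t_1,\dots,t_k)$ satisfies
\begin{equation}
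 \#\mu_{M_k}\le N-\tfrac12\sum_{l=k+1}^K(n-2l+1).
 \label{eq:induction}
\end{equation}
For $k=K$, any point of $Y_K$ will do.
Assume the claim for some $k\ge1$, and fix $t_1,\dots,t_{k-1}$.
For a sequence $t_k\downarrow0$, choose points satisfying \eqref{eq:induction}.
Their images lie in the fixed compact set $Y_{k-1}(t_1,\dots,t_{k-1})$, so a subsequence of these images converges there.
Apply Lemma~\ref{lem:split} with $t=t_k$ and $J=n-2k$.
It shows that the limit point satisfies \eqref{eq:induction} with $k-1$ in place of $k$.

At $k=0$ we obtain $1=\#\mu_0\le N-K(n-K)/2\le0$, a contradiction.
\end{proof}

\begin{corollary}
\label{cor:lower}
Every $N$-point rule of class $C^1$ has $N>\min\{m,n^2\}/12$.
If $m\ge n^2$, or if the rule is Gramian, then $N>n^2/8$.
\end{corollary}

\begin{proof}
Let $K$ be the largest integer in $[0,n/2]$ with $4K(n-K)\le m$.
If $K=\lfloor n/2\rfloor$, as happens when $m\ge n^2$, then $N>\lfloor n^2/4\rfloor/2$.
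This implies $N>n^2/8$, since $(n^2-1)/8$ is an integer for odd $n$.
Otherwise
\begin{equation*}
 m<4(K+1)(n-K-1)<4K(n-K)+4n<12N,
\end{equation*}
where we used that $N\ge n$, because the nodes span $\R^n$ when $M$ has full rank.

It remains to treat a Gramian rule, which we write as $\mu_\Sigma$ with $\Sigma=MM^\top$.
It defines a rule on matrices of any width $m'\ge n$, and we check that this rule is $C^1$.
Given $M$, let $Q\in\R^{m'\times n}$ have orthonormal columns with $M=MQQ^\top$.
Let $G(L)=\int f\,d\mu_{LL^\top}$, a $C^1$ function on square matrices.
For a perturbation $E$, the singular value decomposition gives $M+E=L'Q'^\top$ with $L'$ square, but $L'$ need not equal $(M+E)Q$ to first order.
So $C^1$ regularity does not automatically pass to larger widths, and we argue directly instead.

In the proof of Theorem~\ref{thm:lower}, replace every $Z_k$ by $X$ and take $E_k=[\Pi_k\;\,0]$.
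Its rows lie in $\ker M_{k-1}$, so they are idle because the rule is Gramian.
The integrals \eqref{eq:section} then form a section of $\mathcal{V}$ itself, which has a zero.
The removal of the scales is unchanged, and no condition on $m$ is used.
Taking $K=\lfloor n/2\rfloor$ gives $N>n^2/8$.
\end{proof}

By \eqref{eq:history}, the bound $n^2/8$ applies after $n-1$ predictions, however the filter uses its past.

\begin{remark}
Avoiding exactly singular matrices does not remove the difficulty.
Let $m>n$, and let a rule satisfy Definition~\ref{def:rule} on full-rank matrices only.
Suppose that every $\nabla F_f$ is uniformly continuous on their bounded subsets.
The rank-deficient matrices have codimension at least two, so almost every segment avoids them.
Integration along segments then extends each $F_f$ to a $C^1$ function, and limits of nodes and weights extend the rule.
Corollary~\ref{cor:lower} therefore applies to it.
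\end{remark}

\section{A Matching Rule}
\label{sec:upper}

\subsection{Construction}

The lower bound suggests giving each scale of the covariance its own nodes.
We do so with a Littlewood--Paley partition of the spectrum.
Fix a smooth real function $\chi$ with compact support in $(1/4,4)$ such that $\sum_{k\in\mathbb{Z}}\chi(4^k\lambda)^2=1$ for $\lambda>0$.
One is obtained by normalizing a bump that is positive on $[1/2,2]$.
Let $\varphi(\lambda)=\sqrt\lambda\,\chi(\lambda)$, extended by zero to $\lambda\le0$.
For a symmetric matrix $S$ and $1\le j\le n$, put
\begin{equation*}
 \omega_j(S)=\frac{|\chi(S)e_j|^2+1/n}{3n},\qquad
 y_j(S)=\frac{\varphi(S)e_j}{\sqrt{\omega_j(S)}}.
\end{equation*}
Call $k\in\mathbb{Z}$ \emph{active} at a symmetric matrix $\Sigma$ if $4^k\Sigma$ has an eigenvalue in the support of $\chi$.
Each eigenvalue activates at most two integers, so at most $2n$ are active.

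\begin{definition}[Dyadic rule]
\label{def:dyadic}
Let $\Sigma=MM^\top$.
For each active $k$ and each $j$, the measure $\mu_\Sigma$ has the two nodes $\pm2^{-k}y_j(4^k\Sigma)$, each with weight $\omega_j(4^k\Sigma)/2$.
The remaining mass is placed at the origin.
\end{definition}

\begin{proposition}[Verification]
\label{prop:upper}
The dyadic rule is a Gramian rule with non-negative weights and at most $4n^2+1$ points.
It integrates cubic polynomials exactly against $\mathcal{N}(0,\Sigma)$, and its nodes satisfy $xx^\top\preceq3n\Sigma$.
For every smooth $f(x,\theta)$, the function
\begin{equation*}
 (\theta,\Sigma)\mapsto\int f(x,\theta)\,d\mu_\Sigma(x)
\end{equation*}
extends to all symmetric $\Sigma$ with a locally Lipschitz gradient.
\end{proposition}

\begin{proof}
The pairs have total weight at most $(\rank\Sigma+2n)/(3n)\le1$.
Their covariance is
\begin{equation*}
 \sum_k4^{-k}\varphi(4^k\Sigma)^2=\Sigma\sum_k\chi(4^k\Sigma)^2=\Sigma,
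\end{equation*}
and all odd moments vanish.
Each node equals $\Sigma^{1/2}\xi$, with $\xi=0$ or $\xi=\pm\chi(4^k\Sigma)e_j/\sqrt{\omega_j(4^k\Sigma)}$, and $|\xi|^2\le3n$.

For regularity, let $H=\nabla_x^2f(0,\theta)$ and
\begin{equation*}
 \rho(x,\theta)=\tfrac12\bigl[f(x,\theta)+f(-x,\theta)\bigr]-f(0,\theta)-\tfrac12x^\top Hx.
\end{equation*}
Taylor's formula gives $\rho=\sum_{|\alpha|=4}x^\alpha\rho_\alpha(x,\theta)$ with smooth $\rho_\alpha$.
Hence
\begin{equation}
\begin{split}
 \int f\,d\mu_\Sigma={}&f(0,\theta)+\tfrac12\tr(H\Sigma)\\
 &+\sum_{k\in\mathbb{Z}}16^{-k}\Psi_k(\theta,4^k\Sigma),
\end{split}
\label{eq:series}
\end{equation}
where
\begin{equation*}
 \Psi_k(\theta,S)=\sum_{j,\;|\alpha|=4}\omega_j(S)\,y_j(S)^\alpha\rho_\alpha\bigl(2^{-k}y_j(S),\theta\bigr).
\end{equation*}
The right side of \eqref{eq:series} is defined for all symmetric $\Sigma$.
A term that is inactive at $\Sigma$ vanishes on a neighborhood of $\Sigma$.

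By Fourier inversion, $\varphi(S)=\int\hat\varphi(\tau)e^{\mathrm{i}\tau S}d\tau$ with $\hat\varphi$ rapidly decreasing.
The $p$th derivative of $S\mapsto e^{\mathrm{i}\tau S}$ on symmetric matrices has norm at most $|\tau|^p$, by Duhamel's formula.
So $\varphi(S)$, and likewise $\chi(S)$, is smooth with bounded derivatives of each order.
The same holds for $\omega_j$ and $y_j$, because $\omega_j\ge1/(3n^2)$.

Restrict $\theta$ to a ball and $\Sigma$ to $\|\Sigma\|<4^{-k_0}$.
Terms with $k<k_0$ vanish there, and each derivative of $\Psi_k$ is bounded uniformly in $k\ge k_0$.
The $k$th term of \eqref{eq:series} and its gradient are therefore $O(4^{-k})$, so the series converges in $C^1$.
The second derivatives of each term are $O(1)$, and at most $2n$ terms are active at any point.
The gradients of the partial sums thus share a Lipschitz constant, which passes to the limit.
\end{proof}

\begin{corollary}[Optimal order]
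\label{cor:order}
The least number $N^\star$ of points of a $C^1$ rule on $\R^{n\times m}$ satisfies
\begin{equation*}
 \tfrac1{12}\min\{m,n^2\}<N^\star\le\min\{m+1,\,4n^2+1\}.
\end{equation*}
\end{corollary}

\begin{proof}
Only the bound $m+1$ remains.
Let $\nu$ be uniform on the vertices of a centered regular simplex in $\R^m$, scaled to have covariance $I_m$.
The moments of $\mu_M=M_*\nu$ are polynomials in $M$.
\end{proof}

Until $m$ reaches order $n^2$, no $C^1$ rule therefore saves more than a constant factor over leaving $M$ uncompressed.

\subsection{Application to a Predict-Update Step}

Every moment in a sigma-point step for \eqref{eq:ssm} is the integral of a smooth function of $x$, $\theta$ and the current mean.
By Proposition~\ref{prop:upper}, the dyadic filter has a log-likelihood, means and covariances with locally Lipschitz derivatives in $\theta$ wherever the innovation covariances are invertible.
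The state covariances may have any rank.

The step depends on $L=\mathcal{T}(M)$ through $\Sigma=LL^\top$ alone.
Any tangent satisfying \eqref{eq:gramian} gives the correct $d\Sigma=dL\,L^\top+L\,dL^\top$, and hence the exact derivative of the step.

In computing this derivative, it suffices to differentiate the finite sum with the active set $\mathcal{A}$ held fixed.
Doing so drops terms of \eqref{eq:series} whose gradients vanish at $\Sigma$.
It also replaces $\tr(H\Sigma)$ by $\tr(H\psi(\Sigma))$, where $\psi(\lambda)=\lambda\sum_{k\in\mathcal{A}}\chi(4^k\lambda)^2$.
The function $\psi$ equals $\lambda$ near each non-zero eigenvalue and vanishes near zero.
The divided-difference formula for matrix functions~\cite[Theorem~V.3.3]{bhatia} gives
\begin{equation*}
 D\psi(\Sigma)[d\Sigma]=d\Sigma-P^\perp d\Sigma\,P^\perp,
\end{equation*}
where $P^\perp$ projects onto $\ker\Sigma$.
The last term is zero because $P^\perp L=0$.

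\section{Higher Smoothness}
\label{sec:smooth}

In the linear case the outputs are $C^\infty$.
For $n=2$ a sigma-point rule can retain this.
Let $\sigma_1,\sigma_2$ be the standard deviations and $c$ the correlation, with $c=0$ if $\sigma_1\sigma_2=0$.
For signs $s_1,s_2$, give the node $(s_1\sigma_1,s_2\sigma_2)$ the weight $(1+s_1s_2c)/4$.
The moment of $x_1^{2i}x_2^{2j}$ is $\Sigma_{11}^i\Sigma_{22}^j$, that of $x_1^{2i+1}x_2^{2j+1}$ is $\Sigma_{12}\Sigma_{11}^i\Sigma_{22}^j$, and the others vanish.
In dimension one, the two nodes $\pm\sigma$ do the same.
Nothing of this kind exists in higher dimensions.

\begin{proposition}[Finite smoothness]
\label{prop:smooth}
Let $n\ge3$ and $r\ge2$.
A Gramian $N$-point rule of class $C^r$ has $N\ge r-1$.
If its weights are non-negative, then also $N\ge\binom{n+s-2}{s}$ with $s=\lfloor r/2\rfloor$.
In particular, no Gramian rule is of class $C^\infty$.
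\end{proposition}

\begin{proof}
For $G\in\R^{n\times(n-1)}$ and $1\le d\le r$, the tensor $T_d(G)=\int x^{\otimes d}\,d\mu_{[G\;0]}$ is of class $C^r$ in $G$ and lies in $\col(G)^{\otimes d}$.
We claim that
\begin{equation}
 \lim_{t\downarrow0}t^{-d}T_d(tG)=G^{\otimes d}\Theta_d
 \label{eq:blowup}
\end{equation}
for a constant tensor $\Theta_d$.
If the Taylor polynomial of $T_d$ of order $d$ at zero vanishes, take $\Theta_d=0$.
Otherwise, let $P$ be its lowest non-zero homogeneous part, of degree $e\le d$.
Then $P(G)=\lim_{t\downarrow0}t^{-e}T_d(tG)$ lies in $\col(G)^{\otimes d}$.
For $G$ of full rank we can thus write $P(G)=G^{\otimes d}\Theta(G)$ in exactly one way.

Let $G'$ and $G''$ be $G$ without its first and its last row, respectively.
By Cramer's rule, both $(\det G')^d\Theta$ and $(\det G'')^d\Theta$ agree with polynomials on a dense open set.
The two determinants are irreducible and not proportional, so $\Theta$ itself agrees with a polynomial there.
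That polynomial is non-zero and homogeneous of degree $e-d\le0$.
Hence $e=d$ and it is constant, which proves \eqref{eq:blowup}.

The rule is Gramian, so $T_d(GO)=T_d(G)$ for $O\in O(n-1)$.
Therefore $\Theta_d$ is orthogonally invariant.
Let $G$ consist of the first $n-1$ columns of $I_n$, and let $\nu_t$ be the image of $\mu_{[tG\;0]}$ under $x\mapsto x/t$.
These are measures on $\R^{n-1}$ with at most $N$ atoms, bounded weights and identity covariance.
By \eqref{eq:blowup}, their moments up to degree $r$ have rotation-invariant limits.
With $u=x_1+\mathrm{i}x_2$, it follows that $\int|u|^2u^jd\nu_t\to0$ for $1\le j\le r-2$.
Lemma~\ref{lem:plane}, applied along a subsequence, gives $N\ge r-1$.

On forms of degree $2s$, the limiting functional is invariant, and so it is a multiple of the average over the sphere.
For non-negative weights the multiple is positive, since $\int|x|^{2s}d\nu_t\ge(n-1)^s$ by Jensen's inequality.
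For small $t$, the quadratic form $g\mapsto\int g^2d\nu_t$ is then positive definite on the forms of degree $s$ in $n-1$ variables.
That space has dimension $\binom{n+s-2}{s}$, while the rank of the quadratic form is at most $N$.
\end{proof}

\begin{remark}
With signed weights, linear growth in $r$ is the true rate for fixed $n$.
Solve the Vandermonde system $\sum_{l=1}^rc_ll^{2j}=\delta_{j1}$, $1\le j\le r$.
In Definition~\ref{def:dyadic}, replace each pair $\pm x$ by the pairs $\pm lx$, $1\le l\le r$, with weights multiplied by $c_l$.
This replaces $\rho(x,\theta)$ by $\sum_lc_l\rho(lx,\theta)$, which vanishes to order $2r+2$.
The factor $16^{-k}$ in \eqref{eq:series} becomes $4^{-(r+1)k}$, and the series converges in $C^r$.
The result is a Gramian rule of class $C^r$ with at most $4rn^2+1$ points.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

Differentiation through the Gramian extends to sigma-point filters only if the points themselves are changed.
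No square factor repairs the classical rules (Proposition~\ref{prop:square}).
Continuous gradients require, and are achieved with, $\Theta(\min\{m,n^2\})$ points (Corollary~\ref{cor:order}).
The infinite smoothness of the linear case cannot be recovered by a Gramian rule beyond dimension two (Proposition~\ref{prop:smooth}).

The lower bounds concern deterministic rules that must serve all polynomial models, and the offending polynomial depends on the rule.
We have not determined the cost when its degree is fixed in advance, nor the best constant between $1/8$ and $4$ for Gramian rules.
The dyadic rule establishes the optimal order, but its filtering accuracy has not been tested numerically.

\end{document}
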